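# Pseudo-sizes from the Precedence Graph Alone: Energy-Aware Scheduling with Unknown Task Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider precedence-constrained tasks on machines that use power $s^\alpha$ at speed $s$, where $\alpha>1$. The objective is energy plus either makespan or total weighted completion time. The scheduler knows the precedence graph but not the task sizes, and it may change the speed of a running task. Let $\gamma=\frac{\alpha-1}{\alpha(\alpha+1)}$, which equals $1/6$ for both quadratic and cubic power. For series-parallel graphs of width $w$ on at least $w$ machines, we show that the optimal competitive ratio lies between $w^\gamma/4$ and $w^\gamma$. The upper bound is deterministic. The lower bound holds even for randomized policies that see the size of each available task. For arbitrary graphs with $n$ tasks we obtain the ratio $O((n\log n)^\gamma)$. For quadratic power this is below the known $\Omega(n^{1/4})$ barrier for policies that do not know the graph. Both upper bounds extend to any number of machines at a constant-factor loss, using time-sharing in the case of weighted completion time. Finally, for quadratic power, general graphs of width $w$ can force the ratio $\Omega(w^{0.19})$, so they are polynomially harder than series-parallel graphs.

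**Additional Key Words and Phrases:** Speed Scaling, Precedence Constraints, Non-clairvoyant Scheduling, Pseudo-size

## 1 Introduction

A workflow platform usually receives the **directed acyclic graph (DAG)** of a job before the job starts. The amount of work in each task depends on the data and is often known only afterward. On machines of fixed speed this uncertainty costs little. List scheduling is 2-competitive for makespan [9], and a preemptive policy is 3-competitive for total weighted completion time [10]. With speed scaling, the scheduler must also decide how much power each running task deserves.

Su, Anand, Yu, Tan, and Wierman [15] express this decision through the *pseudo-size* of a task, a rescaling of its power in an optimal schedule. They prove approximation bounds in terms of the error with which pseudo-sizes are predicted. The true pseudo-size depends on the sizes of all tasks. However, the predictors in their experiments use only the number of descendants, a betweenness centrality, and the distance from the root. None of these features involves a task size, and yet the predictors perform well on the workloads tested.

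This raises the question that we study: *how close to optimal can a scheduler be if it must derive its pseudo-sizes from the precedence graph and the completions it has observed?*

**Contributions.** We describe the results for quadratic power, with at least as many machines as the width $w$ of the graph.

If pseudo-sizes are fixed in advance, then the graph is of almost no use in the worst case. For makespan plus energy, every such choice has ratio at least $w^{1/4}/2$ on every graph, and one common speed achieves $w^{1/4}$ (Example 1). Our results concern pseudo-sizes that are revised whenever a task completes.

- On series-parallel graphs, which include fork trees and join trees, we give a $w^{1/6}$-competitive policy for both objectives (Theorem 4.1). It divides pseudo-size between parallel branches in proportion to the $2/3$ power of their widths.
- On arbitrary DAGs with $n$ tasks, we give an $O((n\log n)^{1/6})$-competitive policy for both objectives (Theorem 4.2).
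- The series-parallel bound is optimal within a factor of 4, even among randomized policies that see the size of each available task (Theorem 4.3).
- The exponent $1/6$ does not extend to general graphs of width $w$, where the ratio can be $\Omega(w^{0.19})$ (Theorem 4.4).

The first three results are proved for every power exponent $\alpha>1$. With fewer machines, the upper bounds lose a constant factor, and the weighted completion time bound uses time-sharing.

**Related Literature.** When sizes are known, Pruhs, van Stee, and Uthaisombut [14] gave a polylogarithmic approximation for makespan under an energy budget, later improved to $2-1/m$ on $m$ machines [2, 7]. With enough machines, the makespan problem is equivalent to scheduling malleable tasks with power-law speedup. Prasanna and Musicus [13] solved that problem for series-parallel graphs, and Makarychev and Panigrahi [12] gave a $(1+\epsilon)$-approximation for all DAGs.

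The closest result to ours also appears in [12]. For square-root speedup, which corresponds to quadratic power, it is an $\Omega(n^{1/4})$ lower bound for policies that learn of a task only when it becomes available. The adversary builds a tree in response to the policy, so the argument does not apply to a known graph. Theorem 4.2 shows that knowing the graph lowers the exponent. Theorem 4.3 shows that the ratio nevertheless remains polynomial.

For independent jobs made of phases of varying parallelism, with the current parallelism visible, Sun, He, Hsu, and Fan [17] proved a tight ratio of $\Theta(\log^{1-1/\alpha}m)$ for makespan plus energy. Our treatment of a single phase in Theorem 4.2 is an equal-power argument of the same kind. The exponent $(\alpha-1)/\alpha^2$ is known to govern uniform speeds in related models [6, 16], and Example 1 adapts that argument. We know of no earlier bound with a smaller exponent for known DAGs and arbitrary unknown sizes.

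We borrow three further ideas. Setting total power equal to unfinished weight is standard in speed scaling [1, 3]. Letting a waiting task pass its weight to available predecessors comes from non-clairvoyant scheduling without energy [8, 10, 11]. Recursive series and parallel compositions with a small gain per level appear in lower bounds for other online problems [5].

## 2 Model

A job consists of $n$ tasks with a partial order $\prec$ given by a DAG $G$. Task $j$ has size $p_j\ge0$ and weight $\omega_j\ge0$. It is *available* if it is unfinished and all its predecessors are finished. The *width* $w$ is the largest size of an antichain, that is, of a set of pairwise incomparable tasks. We write $H_k=\sum_{i\le k}1/i$.

The series composition $G_1;G_2$ places every task of $G_1$ before every task of $G_2$. The parallel composition $G_1\parallel G_2$ adds no constraints. A graph is *series-parallel* if these operations build it from single tasks. The two compositions have widths $\max\{w_1,w_2\}$ and $w_1+w_2$. Induced suborders of a series-parallel graph are series-parallel.

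**Performance and Energy Metrics.** There are $m$ identical machines, each using power $s^\alpha$ at speed $s$. A schedule costs $\sum_v\omega_vC_v+\lambda E$, where $C_v$ is the completion time of $v$ and $E$ is the energy. Let $G_v$ consist of $v$ and all its predecessors. We assume that every task lies in some $G_v$ with $\omega_v>0$, since other tasks can run last with negligible energy. Makespan is the case in which all weight, equal to 1, lies on a virtual final task $v$ with $G_v=G$.

Stretching time by a factor $c$ multiplies completion times by $c$ and energy by $c^{1-\alpha}$, so competitive ratios do not depend on $\lambda>0$. We set

$$q=\frac{\alpha}{\alpha-1},\qquad \lambda=q-1,\qquad \gamma=\frac1{q(\alpha+1)},\qquad \|a,b\|=(a^\alpha+b^\alpha)^{1/\alpha}.$$

**Speed Scaling.** The speed of a running task may change and may be zero. A schedule is *non-preemptive* if each task holds one machine from start to finish. A task of size zero finishes when it starts. Under *time-sharing*, a task that receives a fraction $\mu\le1$ of a machine and average power $\beta$ is processed at rate $\mu^{1/q}\beta^{1/\alpha}$.

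**Information.** A *non-clairvoyant* policy knows the graph and the weights, and learns $p_j$ when $j$ finishes. An *informed* policy learns $p_j$ as soon as $j$ is available. Our algorithms are non-clairvoyant, and our lower bounds apply to informed policies.

A policy is $\rho$-competitive if its expected cost is at most $\rho\cdot OPT$ for every size vector. Here $OPT$ is the infimum cost with known sizes, allowing preemption and migration. If $m\ge w$, this equals the non-preemptive optimum with one speed per task used in [15], because each task can run at its average speed between its start and its completion.

**Bounding the Optimum.** Let $W(t)$ be the unfinished weight and $P(t)$ the total power of a schedule. By Young's inequality,

$$\text{cost}=\int (W+\lambda P)\,dt\ \ge\ q\int W^{1/q}P^{1/\alpha}\,dt, \tag{1}$$

with equality if $P=W$. Hölder's inequality then gives, for any vector $z\ge0$,

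$$\sum_{j\text{ running at }t}z_j^q\le W(t)\ \text{ for all }t\quad\Longrightarrow\quad \text{cost}\ge q\sum_jz_jp_j. \tag{2}$$

The *length* of a schedule is $\int P^{1/\alpha}dt$. It does not change if time is reparametrized. Let $N(G,p)$ be the infimum length with at least $w$ machines, which is also the time needed at total power 1. By (1), $OPT=qN(G,p)$ for makespan when $m\ge w$.

If two graphs have values $N_1$ and $N_2$, then their series composition has value at most $N_1+N_2$. Their parallel composition has value at most $\|N_1,N_2\|$, obtained by dividing the power in the ratio $N_1^\alpha:N_2^\alpha$ [13].

## 3 Algorithm Design

### 3.1 Key Idea: Sharing Rules

**Understanding Fixed Pseudo-sizes.** We first explain why pseudo-sizes must be revised during execution.

*Example 1.* Consider makespan on any graph, with $m\ge w$, and let $\rho_0=w^{(\alpha-1)/\alpha^2}$. Running every task at speed $1/\rho_0$ as soon as it is available is $\rho_0$-competitive. Any assignment of one speed per task that is independent of the sizes, even a random one, has ratio at least $\rho_0/2$.

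*Proof.* Let $\Lambda$ be the largest total size of a chain. Applying (2) to the indicator of that chain and to $z\equiv w^{-1/q}$ gives $OPT\ge q\max\{\Lambda,\,w^{-1/q}\sum_jp_j\}$. The common speed costs $\rho_0(\Lambda+\lambda w^{-1/q}\sum_jp_j)\le\rho_0\,OPT$.

Now suppose that speeds $s_j$ have ratio $\rho$. Take an antichain of $w$ tasks, give all other tasks size zero, and let $\theta$ be the average of $\mathbb E[1/s_j]$ over the antichain. Giving size 1 to one random member and size zero to the rest shows that $\rho\ge\theta/q$. Giving size 1 to every member makes the expected energy at least $w\theta^{1-\alpha}$, by Jensen's inequality, while $OPT\le qw^{1/\alpha}$. Hence $\rho\ge w^{1/q}\theta^{1-\alpha}/\alpha$. Eliminating $\theta$ gives $\rho\ge\rho_0/(q^{1/q}\alpha^{1/\alpha})\ge\rho_0/2$. □

**Defining a Sharing Rule.** Each waiting task will divide its weight among the available tasks that delay it. The following definition measures the quality of such a division without referring to sizes.

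*Definition 3.1.* A *sharing rule* for $G$ assigns to each proper prefix $h$ of each topological order a probability vector $x(h)$ on the tasks available once $h$ is finished. The rule has *price at most $R$* if, for every topological order, there is a vector $y\ge0$ such that

$$\sum_j y_j\,x_j(h)^{1/\alpha}\ge1\qquad\text{for every proper prefix }h\text{ of that order}, \tag{3a}$$

$$\sum_{j\in A}y_j^q\le R\qquad\text{for every antichain }A. \tag{3b}$$

The rule sees only the past, whereas the *certificate* $y$ is chosen in hindsight. One can read $y_j$ as a value per unit of work on task $j$. Condition (3a) says that the rule always earns value at rate at least 1. Condition (3b) says that no schedule of power 1 earns value at a rate above $R^{1/q}$.

**The Width Rule.** Fix any binary decomposition of a series-parallel graph. A share is passed down the decomposition as follows.

- In $G_1;G_2$, it goes to $G_1$ until $G_1$ is finished, and then to $G_2$.
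- In $G_1\parallel G_2$, it is divided in the ratio $w_1^{\alpha/(\alpha+1)}:w_2^{\alpha/(\alpha+1)}$ while both parts are unfinished, where $w_1,w_2$ are their initial widths. Afterward it goes to the unfinished part.

**The Phase Rule.** For an arbitrary DAG with $n$ tasks, let $D=(n/H_n^\alpha)^{1/(\alpha+1)}$. Repeatedly remove a chain of more than $D$ tasks from the partial order until none remains. Call the removed tasks *deep* and the others *shallow*.

Whenever some shallow task is available and no marked task is unfinished, start a new *phase* by marking all available shallow tasks. Divide half of the share equally among the unfinished marked tasks, and half equally among the available deep tasks. If one of these sets is empty, the other receives both halves.

### 3.2 List Scheduling with Shared Pseudo-sizes

---

**ALGORITHM 1:** List Scheduling with Shared Pseudo-sizes

**First Stage**

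1. For each $v$ with $\omega_v>0$, choose a sharing rule $x^v$ for $G_v$.

**Second Stage** (initially and after each completion)

2. Start available tasks on idle machines, in any order, until no more can start.
3. Evaluate each $x^v$ on the sequence of completed tasks of $G_v$. Set the pseudo-size of $j$ to $\beta_j=\sum_{v\text{ unfinished}}\omega_vx^v_j$.
4. If every available task has a machine, run task $j$ at speed $\beta_j^{1/\alpha}$. Otherwise run all machines at speed $(W(t)/m)^{1/\alpha}$.

---

Simultaneous completions are handled one at a time, in topological order. With either of our rules, an update takes polynomially many arithmetic operations.

**Total Weighted Completion Time on Few Machines.** When $m<w$, we use a *time-sharing variant* for this objective. At each update, set all machine fractions $\mu_j$ to zero and give every unfinished $v$ of positive weight an allowance of $m\omega_v/W(t)$. In turn, each $v$ adds amounts $\mu_j^v$ to the fractions of the available tasks of $G_v$, never raising a fraction above 1. It stops when all these fractions equal 1, in which case it is *satisfied*, or else when its allowance is spent.

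A satisfied $v$ contributes power $\omega_vx_j^v$ to task $j$. An unsatisfied $v$ contributes power $\mu_j^vW(t)/m$. In both cases its total contribution is $\omega_v$.

## 4 Performance Bounds

**Upper Bounds.** Our first result concerns the width rule.

**Theorem 4.1 (Series-Parallel Graphs).** *Let $G$ be series-parallel with width $w$, and let $\rho=w^\gamma$. With the width rule, the following hold.*

*(a) If $m\ge w$, Algorithm 1 is $\rho$-competitive for total weighted completion time plus energy, and hence for makespan plus energy.*

*(b) For every $m$, Algorithm 1 is $(\rho+1)$-competitive for makespan plus energy.*

*(c) For every $m$, the time-sharing variant is $2(\rho+1)$-competitive for total weighted completion time plus energy.*

The schedules in (a) and (b) are non-preemptive. Some preemption is necessary in (c). To see this, take one machine and $w$ independent tasks of weight 1, of which a random one has size 1 and the rest have size zero. Then $OPT=q$. With probability at least $1/2$, a non-preemptive, non-clairvoyant policy runs the large task with at least $w/2$ tasks unfinished, so by (1) its ratio is $\Omega(w^{1/q})$.

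**Theorem 4.2 (Arbitrary Graphs).** *For every DAG with $n$ tasks, statements (a)–(c) hold with the phase rule and $\rho=4(nH_n)^\gamma$.*

For makespan and $m\ge w$, Algorithm 1 runs at total power 1, so it is also a schedule for malleable tasks with speedup $x^{1/\alpha}$. For $\alpha=2$, Theorem 4.2 therefore gives the ratio $O((n\log n)^{1/6})$ in the model of [12]. In the worst case, knowing the graph without any sizes is polynomially better than knowing the sizes of the available tasks without the graph.

**Lower Bounds.** The lower bounds are stated for makespan. They apply to total weighted completion time by appending a final task of size zero that carries all the weight.

**Theorem 4.3 (Tightness).** *Let $\alpha>1$. For every $w$ there is a series-parallel graph of width $w$ on which, with $m\ge w$, every randomized informed policy has ratio at least $w^\gamma/4$ for makespan plus energy. For every fixed $0<\gamma'<\gamma$, a lower bound of $\Omega(w^{\gamma'})$ holds on a family of series-parallel graphs of unbounded width with $n=w^{O(1)}$ tasks.*

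The first family has exponentially many tasks. The second shows that the exponent is also optimal for graphs of polynomial size, and it rules out a ratio polylogarithmic in $n$.

**Theorem 4.4 (Beyond Series-Parallel Graphs).** *Let $\alpha=2$ and fix $0<\kappa<(3-\sqrt5)/4=0.1909\ldots$. For every $w$ there is a DAG of width at most $w$ on which, with $m\ge w$, every randomized informed policy has ratio $\Omega(w^\kappa)$ for makespan plus energy.*

## 5 Proofs

Both upper bounds rest on the following lemma.

**Lemma 5.1.** *If every rule $x^v$ has price at most $R$, then (a)–(c) hold with $\rho=R^{1/q}$.*

*Proof.* Both versions of the algorithm use total power $W(t)$, so their cost is $q\int W\,dt$. Fix any comparison schedule, with cost $f^*$ and unfinished weight $W^*(t)$.

(*i*) *Combine the certificates.* Let $y^v$ be a certificate for the order in which the algorithm completes $G_v$, extended by zero outside $G_v$. Put

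$$y_j=\Big(\sum_v\omega_v(y_j^v)^q\Big)^{1/q}.$$

The tasks running in the comparison schedule form an antichain, and they meet $G_v$ only if $v$ is unfinished in that schedule. By (3b), their values $y_j^q$ sum to at most $RW^*(t)$. Thus (2) gives

$$q\sum_jy_jp_j\le\rho f^*. \tag{4}$$

Let $s_j(t)$ be the rate at which the algorithm processes $j$. Suppose that $U$ is a set of unfinished tasks of positive weight and that $s_j(t)^\alpha\ge\sum_{v\in U}\omega_vx_j^v$ for every $j$. Hölder's inequality over $v$, followed by (3a), gives

$$\sum_jy_js_j(t)\ge\sum_{v\in U}\omega_v\sum_jy_j^v(x_j^v)^{1/\alpha}\ge\omega(U), \tag{5}$$

where $\omega(U)$ is the total weight of $U$.

(*ii*) *Prove (a) and (b).* If $m\ge w$, then (5) holds at all times with $\omega(U)=W(t)$. Integrating gives $\int W\,dt\le\sum_jy_jp_j$, and (a) follows from (4).

For makespan and arbitrary $m$, the same argument bounds by $\rho f^*/q$ the time during which all available tasks have machines. At other times work is done at total rate $m^{1/q}$. These times add up to at most $m^{-1/q}\sum_jp_j$, which is at most $f^*/q$ by (2). This proves (b).

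(*iii*) *Prove (c).* Let $U(t)$ be the set of satisfied tasks and $\bar U(t)$ the set of unsatisfied ones. Every task that receives power from $U(t)$ has a whole machine, so (5) applies to $U(t)$.

Order the tasks by completion in the comparison schedule, breaking ties topologically. Let $W_j^*$ be the weight of $j$ and all later tasks, and put $z_j=(W_j^*/m)^{1/q}$. While $j$ runs in that schedule, $W_j^*\le W^*(t)$. Hence $q\sum_jz_jp_j\le f^*$ by (2). Also, $z_j\ge z_v$ for $j\in G_v$.

The contributions of the unsatisfied tasks alone give $s_j\ge(W/m)^{1/\alpha}\sum_{v\in\bar U}\mu_j^v$. Each of these tasks spends its entire allowance. Therefore

$$\sum_jz_js_j\ \ge\ \sum_{v\in\bar U}\omega_v\Big(\frac{W_v^*}{W}\Big)^{1/q}\ \ge\ \int_0^{\omega(\bar U)}\Big(\frac aW\Big)^{1/q}da\ \ge\ \frac{\omega(\bar U)^2}{2W}\ \ge\ \frac W2-\omega(U).$$

The second inequality holds because $W_v^*$ is at least the weight of $v$ and the later members of $\bar U$. Adding (5) and integrating gives $\int W\,dt\le2\sum_j(y_j+z_j)p_j$. The cost is thus at most $2(\rho+1)f^*$. □

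### Proof of Theorem 4.1

Each $G_v$ is series-parallel and has width at most $w$. By Lemma 5.1, it suffices to show that the width rule has price at most $w^{1/(\alpha+1)}$.

(*i*) *Compare two norms.* We claim that for $a,b>0$ and $c=\|a,b\|$,

$$b+a\Big(\frac{c-b}{a}\Big)^q\le\big(a^{\alpha+1}+b^{\alpha+1}\big)^{1/(\alpha+1)}. \tag{6}$$

By homogeneity, assume $a=1$, and put $d=c-b\in(0,1]$. The function

$$g(u)=\ln\frac{c^{u+1}-b^{u+1}}{d}=(u+1)\ln c+\ln\big(1-(b/c)^{u+1}\big)-\ln d$$

is concave for $u\ge0$, and $g(0)=0$. Hence $g(\alpha)/\alpha\le g(\alpha-1)/(\alpha-1)$, which is a special case of Berwald's inequality [4]. Since $c^\alpha-b^\alpha=1$, this says that $e^{g(\alpha)}\le d^{-q}$. As $u\mapsto u^{\alpha+1}$ is convex and $d^q\le d$,

$$\frac{(b+d^q)^{\alpha+1}-b^{\alpha+1}}{d^q}\le\frac{(b+d)^{\alpha+1}-b^{\alpha+1}}{d}=e^{g(\alpha)}\le d^{-q}.$$

Thus $(b+d^q)^{\alpha+1}\le1+b^{\alpha+1}$, which is (6).

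(*ii*) *Build the certificate by induction.* For a single task, take $y=1$. For a composition, fix a topological order and let $y^1,y^2$ be certificates for its restrictions to the two parts. In a series composition, $(y^1,y^2)$ is a certificate, because every antichain lies within one part.

In a parallel composition, name the parts so that $G_1$ finishes first. Let $a=w_1^{1/(\alpha+1)}$, $b=w_2^{1/(\alpha+1)}$, and $c=\|a,b\|$. While both parts are unfinished, their shares are $(a/c)^\alpha$ and $(b/c)^\alpha$. Take

$$y=\Big(\frac{c-b}{a}\,y^1,\ y^2\Big).$$

While both parts are unfinished, the sum in (3a) is at least $\frac{c-b}{a}\cdot\frac ac+\frac bc=1$. Afterward $G_2$ has the entire share, so the sum is again at least 1. On any antichain, the sum in (3b) is at most the left side of (6), and therefore at most $(w_1+w_2)^{1/(\alpha+1)}$. □

### Proof of Theorem 4.2

We show that the phase rule has price at most $2^{q+1}(nH_n)^{1/(\alpha+1)}$. This bound increases with $n$, so it covers every $G_v$, and Lemma 5.1 then gives the theorem.

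Fix a topological order. Following Graham [9], form a *critical chain* by taking the last task, then its last-finishing predecessor, and so on. After each proper prefix, exactly one task of this chain is available. We construct a vector $y'$ for which the sum in (3a) is always at least $2^{-1/\alpha}$.

(*i*) *The available critical task is shallow.* The chain has at most $D$ shallow tasks. Whenever one of them is available, some phase is in progress. Each is available during at most two phases: if the first does not mark it, the next does, and that phase lasts until the task finishes. Select these phases, of which there are at most $2D$.

In each selected phase, give the marked task that finishes $i$th from last the value $y'_j=i^{-1/q}$. Give all other shallow tasks the value zero. When $i$ marked tasks of a selected phase remain, they contribute at least

$$i\cdot i^{-1/q}\cdot(2i)^{-1/\alpha}=2^{-1/\alpha}.$$

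The sum of $(y_j')^q$ over all shallow tasks is at most $2DH_n$.

(*ii*) *The available critical task is deep.* Let $B=(n/D)^{1/q}\ge1$. Give deep tasks on the critical chain the value $B^{1/\alpha}$, and other deep tasks the value $B^{-1/q}$. Suppose that $k$ deep tasks are available. If $k\le B$, the critical one contributes at least $B^{1/\alpha}(2k)^{-1/\alpha}\ge2^{-1/\alpha}$. If $k>B$, they together contribute at least $kB^{-1/q}(2k)^{-1/\alpha}\ge2^{-1/\alpha}$.

The deep tasks are covered by at most $n/D$ chains, and an antichain contains at most one critical task. Thus the sum of $(y_j')^q$ over the deep tasks of an antichain is at most $B^{q/\alpha}+n/(DB)=2(n/D)^{1/\alpha}$.

(*iii*) *Combine the two cases.* The vector $y=2^{1/\alpha}y'$ satisfies (3a). It satisfies (3b) with

$$R=2^q\big(DH_n+(n/D)^{1/\alpha}\big)=2^{q+1}(nH_n)^{1/(\alpha+1)}.\qquad\square$$

### Proof of Theorem 4.3

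An *$r$-hard instance* is a graph with a finitely supported distribution of sizes such that $N(G,p)\le1$ always, while every deterministic informed policy has expected length at least $r$. A single task of size 1 is $r$-hard for every $r\le1$. By (1) and averaging, every randomized informed policy has ratio at least $r$ on the graph of an $r$-hard instance. We may assume below that all lengths are finite.

We assemble hard instances from *blocks*. A block is an independent copy of an $r$-hard instance whose sizes are multiplied by a *scale* $c\ge0$. The scale may depend on randomness outside the block. Write $\ell(X)$ for the length of a schedule restricted to block $X$. Then

$$\mathbb E[\ell(X)\mid\text{all randomness outside }X]\ge cr. \tag{7}$$

Indeed, once the outside randomness is fixed, a policy for $X$ can simulate the policy for the whole graph. It has the information it needs, because a task of $X$ that is available in the whole graph is also available in $X$.

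Suppose that two disjoint sets of tasks accumulate lengths $a$ and $b$ during some interval. By Minkowski's and Hölder's inequalities, for every $\pi\in[0,1]$ the schedule accumulates length at least

$$\|a,b\|\ge(1-\pi^q)^{1/q}a+\pi b\ge(1-\pi^q)a+\pi b. \tag{8}$$

The next construction places a small branch beside a main branch of unknown length. Working on the small branch early is wasteful if the main branch is long, and postponing it is costly if the main branch is short.

**Lemma 5.2.** *Let $G$ be $r$-hard and $G'$ be $r'$-hard, with $0<r'\le r$. Then $((G;G)\parallel G');G$ is the graph of an instance with hardness*

$$r\left(1+\frac12\Big(\frac{r'}{4r}\Big)^{1/\gamma}\right).$$

*Proof.* (*i*) *Choose the sizes.* Write the graph as $((A;B)\parallel S);C$, and put

$$\sigma=\Big(\frac{r'}{4r}\Big)^{1/(\alpha-1)},\quad \pi=\sigma^{\alpha(\alpha-1)},\quad Y=\sigma^{-\alpha},\quad Z_0=\|1,\sigma\|,\quad Z=\|Y,\sigma\|.$$

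Block $A$ has scale 1 and block $S$ has scale $\sigma$. An independent coin comes up *short* with probability $\pi$. In that case $B$ has scale 0 and $C$ has scale $Z-Z_0$. Otherwise $B$ has scale $Y-1$ and $C$ has scale 0. In both cases $N\le Z$.

(*ii*) *Bound the length of a policy.* Let $\ell_0$ be the length accumulated on $S$ before $A$ finishes. Until then no task of $B$ or $C$ is available, so $\ell_0$ is independent of the coin. By (8), the length up to that moment is at least $(1-\pi^q)\ell(A)+\pi\ell_0$. The remaining length is at least $\ell(S)-\ell_0+\ell(C)$ if the coin is short, and at least $\ell(B)$ otherwise.

The terms involving $\ell_0$ cancel in expectation. By (7), the total length $L$ satisfies

$$\begin{aligned}\mathbb E L&\ge(1-\pi^q)r+\pi\sigma r'+\pi(Z-Z_0)r+(1-\pi)(Y-1)r\\&=rZ+\pi\sigma r'-r\big[\pi^q+\pi(Z_0-1)+(1-\pi)(Z-Y)\big].\end{aligned}$$

(*iii*) *Evaluate the gain.* We have

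$$\pi^q=\pi\sigma^\alpha,\qquad Z_0-1\le\sigma^\alpha,\qquad Z-Y\le\sigma^\alpha Y^{1-\alpha}=\pi\sigma^\alpha,\qquad \pi\sigma r'=4r\pi\sigma^\alpha.$$

Hence $\mathbb EL\ge r(Z+\pi\sigma^\alpha)$. Since $Z\le2Y$,

$$\frac{\pi\sigma^\alpha}{Z}\ge\frac12\sigma^{\alpha(\alpha+1)}=\frac12\Big(\frac{r'}{4r}\Big)^{1/\gamma}.$$

Dividing all sizes by $Z$ proves the lemma. □

For the first claim of Theorem 4.3, start from a single task and apply Lemma 5.2 repeatedly, with $G'$ a single task and $r'=1$. Each application adds 1 to the width. Since $1/\gamma\ge2$, Bernoulli's inequality shows that it adds at least $4^{-1/\gamma}$ to $r^{1/\gamma}$. At width $w$ we obtain $r^{1/\gamma}\ge4^{-1/\gamma}w$, that is, $r\ge w^\gamma/4$.

For the second claim, choose $\delta\in(0,1)$ so small that

$$\delta^{1/\gamma'}\le\eta:=\tfrac12(\delta/8)^{1/\gamma}.$$

This is possible because $\gamma'<\gamma$. Choose an integer $d\ge1$ with $\delta/2\le(1+\eta)^{-d}\le\delta$. Let $G^{(k)}$ be a single task for $-d\le k\le0$. For $k\ge0$, obtain $G^{(k+1)}$ by applying Lemma 5.2 to $G^{(k)}$ and $G^{(k-d)}$. By induction, $G^{(k)}$ is $(1+\eta)^k$-hard, and for $k\ge0$ it has at most $4^k$ tasks.

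The widths satisfy $w_{k+1}=w_k+w_{k-d}$. Since $1+\delta^{1/\gamma'}\le(1+\eta)^{1/\gamma'}$, another induction gives

$$2^{k/(d+1)}\le w_k\le(1+\eta)^{(k+d)/\gamma'}.$$

Thus the hardness is at least $(\delta/2)w_k^{\gamma'}$, and the number of tasks is at most $w_k^{2(d+1)}$. □

### Proof of Theorem 4.4

Now $\alpha=q=2$. Outside the series-parallel class, many small tasks can each be followed by a hard block, while all those blocks together add the width of only one.

**Lemma 5.3.** *Let $G$ be $r$-hard with width $w$, and let $G'$ be $r'$-hard with width $w'$, where $1\le r'\le r$. If $K$ is a positive integer with $K\ge32r^2H_K$, then there is an instance of width at most $w+w'+K$ with hardness*

$$r+\frac{(r')^2}{256\,rK}.$$

*Proof.* (*i*) *Construct the instance.* Take copies $M_1;\dots;M_K$ of $G$ in series, and separately copies $Y_1;\dots;Y_K$ of $G'$ in series. Add tasks $g_1,\dots,g_K$. Task $g_t$ precedes all of $Y_t$ and, if $t\ge2$, follows all of $M_{t-1}$. A final copy $C$ of $G$ follows everything. The width is at most $w+w'+K$.

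Put $\sigma=r'/(8r)$ and $b=\sqrt{2rr'\sigma/K}$, and draw $\tau$ uniformly from $\{1,\dots,K\}$. For $t\le\tau$, block $M_t$ has scale 1 and task $g_t$ has size $b$. Block $Y_\tau$ has scale $\sigma$, and $C$ has scale $K-\tau$. All other sizes are zero.

(*ii*) *Bound the optimum.* For $t\le\tau$, run $M_t$ in $[t-1,t]$ with power at most 1, and run $g_t$ at constant speed in $[t-1,\tau-\frac12]$. Run $Y_\tau$ in $[\tau-\frac12,\tau]$ with power at most $4\sigma^2$, and $C$ in $[\tau,K]$ with power at most 1. The energy is at most

$$K+2\sigma^2+\sum_{i=0}^{\tau-1}\frac{b^2}{i+1/2}\le K+2\sigma^2+2b^2H_K.$$

Since $\sqrt P\le(1+P)/2$, we get $N\le Z:=K+\sigma^2+b^2H_K$. The choices of $\sigma$, $b$, and $K$ give

$$rZ\le rK+\tfrac3{16}\sigma r'\qquad\text{and}\qquad Z\le2K. \tag{9}$$

(*iii*) *Bound the length of a policy.* For $t\le\tau$, *stage $t$* lasts from the completion of $M_{t-1}$ to that of $M_t$, with stage 1 starting at time zero. Let $J_t$ be the event that $g_t$ is complete by the end of stage $t$. Put $\pi=b/(2r)\le1$, so that

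$$\pi b=\frac{\sigma r'}K\qquad\text{and}\qquad \pi^2r=\frac{\sigma r'}{2K}.$$

If $J_t$ holds, all the work of $g_t$ is done in stage $t$, and we apply (8) to $M_t$ and $g_t$. If $J_\tau$ fails, then $Y_\tau$ runs entirely after stage $\tau$ and before $C$. Hence

$$L\ge\sum_{t\le\tau}\Big[(1-\pi^2)\ell(M_t)+\mathbf 1_{J_t}\,\pi b+\mathbf 1_{\{\tau=t\}\setminus J_t}\,\ell(Y_t)\Big]+\ell(C).$$

Condition on $\tau\ge t$. The event $J_t$ is decided at the first moment when $g_t$ or $M_t$ is complete. Before then, the policy has seen sizes only from $M_1,\dots,M_t$, from $g_1,\dots,g_t$, and from $Y_1,\dots,Y_{t-1}$. These sizes are the same for every value $\tau\ge t$. Thus $J_t$ is conditionally independent of $\tau$ and of the random draw inside $Y_t$.

Since $\Pr[\tau=t\mid\tau\ge t]\ge1/K$, inequality (7) shows that the last two terms in the bracket have conditional expectation at least $\min\{\pi b,\sigma r'/K\}=\sigma r'/K$. The whole bracket therefore has conditional expectation at least $r+\sigma r'/(2K)$. Using $\mathbb E\tau\ge K/2$ and (9),

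$$\mathbb EL\ge\Big(r+\frac{\sigma r'}{2K}\Big)\mathbb E\tau+r(K-\mathbb E\tau)\ge rK+\frac{\sigma r'}4\ge rZ+\frac{(r')^2}{128\,r}.$$

Dividing all sizes by $Z\le2K$ proves the lemma. □

Call an exponent $e$ *attainable* if, for every $r\ge1$, there is an $r$-hard instance of width $O(r^e)$. The proof of Theorem 4.3 shows that 6 is attainable.

Suppose that $e\ge2$ is attainable. Start from a single task and apply Lemma 5.3 repeatedly. At current hardness $r$, use $r'=r^{2/e}$, $w'=O(r^2)$, and $K=O(r^2\log 2r)$. Each step adds $O(r^2\log2r)$ to the width and $\Omega(r^{4/e-3}/\log2r)$ to the hardness. A target hardness $\bar r$ is therefore reached in $O(\bar r^{\,4-4/e}\log2\bar r)$ steps, with total width $O(\bar r^{\,6-4/e}\log^22\bar r)$.

It follows that every exponent greater than $6-4/e$ is attainable. The iterates of $e\mapsto6-4/e$, starting from 6, decrease to $3+\sqrt5$. By continuity, every exponent greater than $3+\sqrt5$ is attainable. Since $1/(3+\sqrt5)=(3-\sqrt5)/4$, the theorem follows. □

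*Remark 1.* Tasks of size zero are not essential to the lower bounds. Replacing each zero by a sufficiently small $\epsilon>0$ increases $N$ by at most $n\epsilon$. A policy for the modified instance can be simulated on the original instance with no greater length.

## 6 Concluding Remarks

For series-parallel graphs with enough machines, we have determined within a factor of 4 the worst-case cost of choosing pseudo-sizes without knowing task sizes. The optimal exponent is attained by a rule that uses only the widths of parallel branches and which of them have finished. This suggests branch width as a feature for learned predictors, although we have not tested it experimentally.

Three questions remain open. First, for makespan with quadratic power on general graphs, the optimal exponent of the width lies between $(3-\sqrt5)/4$ and $1/4$, by Theorem 4.4 and Example 1. What is its value? Second, the optimal ratio is polynomial in the number of tasks, but we have not shown that the exponent in Theorem 4.2 is optimal. Can it be lowered? Third, our tight bound assumes $m\ge w$. How does the optimal ratio depend jointly on $m$ and $w$ when machines are scarce?
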